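# The Exact Order of the Training Error of Differentially Private Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are made private by bounding each score-matching gradient and adding Gaussian noise. For normalized private SGD with step size $\eta$ in dimension $d$, Huang and Tang bounded the limiting $L^2$ error of the loss by $O(1+\dots+\eta^6d^4)$. We determine this error. For an $L$-smooth convex objective with Polyak–Łojasiewicz constant $\mu$ and gradient variance $\tau^2$, its worst-case value is, up to universal constants,
$$\frac{\tau^4}{\mu(r+\tau)^2}+r\,\eta\sigma^2d+L(\eta\sigma^2d)^2 .$$
Here $r$ is the normalization parameter and $\sigma\ge d^{-1/2}$ is the noise level. The step size is arbitrary, and the two noise terms do not involve the condition number. We also bound every moment at every iteration, and we extend the bounds to nonconvex objectives and to variance that is controlled only at the optimum.

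## 1 Introduction

Diffusion models [11] can reproduce individual training examples [5]. The usual protection is differentially private (DP) training [1, 7], in which each per-sample gradient is clipped or normalized and then perturbed. Both operations keep the iterates away from the optimum, and choosing the training parameters requires knowing by how much.

Huang and Tang [12] studied this question for DP-SGD with normalization (DP-NSGD). They assume smooth, strongly convex sample losses, bounded second and fourth gradient moments, an expected residual condition and a small step size. By coupling DP-NSGD with plain SGD, they obtain
$$\limsup_{t\to\infty}W_2(f(x_t),f^*)=O\big(1+\eta^{\frac12}d^{\frac12}+\eta^{\frac34}d^{\frac34}+\eta d+\eta^{\frac32}d^{\frac32}+\eta^2d^2+\eta^3d^{\frac94}+\eta^4d^3+\eta^6d^4\big).\tag{1}$$
This bound never falls below a constant, and it comes with no lower bound.

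We replace (1) by matching upper and lower bounds under weaker hypotheses. The proof follows the distance from the iterate to all sublevel sets of the loss at once.

### 1.1 Our Contributions

For convex objectives we find the worst-case limiting $W_2$ error up to universal constants, jointly in $\eta,d,\sigma,r,\mu,L$ and $\tau$. Table 1 gives the resulting phases. The transition at $\theta=1/2$ suggested by (1) does not occur. For $\theta>1$, a suitable $r$ sends the error to zero.

| range of $\theta$ | $\theta\ge1$ | $\frac12\le\theta<1$ | $0<\theta<\frac12$ |
|---|---|---|---|
| bound (1) | $O(1)$ | $O(d^{2-2\theta})$ | $O(d^{4-6\theta})$ |
| this paper, fixed $r$ | $\Theta(B+d^{1-\theta})$ | $\Theta(d^{2-2\theta})$ | $\Theta(d^{2-2\theta})$ |
| this paper, best $r$ | $\Theta(d^{2(1-\theta)/3})$ | $\Theta(d^{2-2\theta})$ | $\Theta(d^{2-2\theta})$ |

Table 1: Worst-case limiting error for $\eta=d^{-\theta}$ and fixed $\sigma,\mu,L,\tau>0$. Here $B=\tau^4/(\mu(r+\tau)^2)$.

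We also prove finite-time bounds in every $W_p$. Up to powers of the condition number, they hold without convexity, and they hold for smooth strongly convex sample losses with no uniform moment assumption. Examples show that the condition number must enter both extensions. Related work is discussed in Appendix A.

## 2 Preliminaries

### 2.1 Denoising Diffusion Probabilistic Models

A denoising diffusion model [11] corrupts a data point $y$ into $\sqrt{\bar\alpha_j}\,y+\sqrt{1-\bar\alpha_j}\,\xi$, where $j$ is a noise level and $\xi$ is standard Gaussian. A network $\mathsf{e}_x$ with parameters $x\in\mathbb R^d$ is trained to recover $\xi$. A training triple $(y_i,j_i,\xi_i)$ contributes the loss
$$f_i(x)=\big\|\xi_i-\mathsf e_x\big(\sqrt{\bar\alpha_{j_i}}\,y_i+\sqrt{1-\bar\alpha_{j_i}}\,\xi_i,\ j_i\big)\big\|^2,$$
possibly with weight decay added. As in [12], we study the optimization error for such a finite sum, using only the properties of the $f_i$ listed in Section 3.

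### 2.2 Differential Privacy and Algorithms

A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(\mathcal D)\in S]\le e^\epsilon\Pr[\mathcal M(\mathcal D')\in S]+\delta$ for all events $S$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

**Definition 1** (DP-NSGD with singleton batch [20])**.** *Fix $x_0\in\mathbb R^d$ and $\eta,r,\sigma>0$, and let $\phi(v)=v/(r+\|v\|)$. The iterates are*
$$x_{t+1}=x_t-\eta\big(\phi(\nabla g_t(x_t))+z_t\big),$$
*where $g_t$ is uniform on $\{f_1,\dots,f_n\}$, $z_t\sim\mathcal N(0,\sigma^2I_d)$, and all draws are independent.*

**Lemma 2** (Privacy guarantee [20, Section 3.1])**.** *There are universal constants $c_1,c_2>0$ with the following property. Let $n>10$, $\epsilon\le1$ and $\delta\le1/2$. If $T>\epsilon n^2/c_1$ and $\sigma\ge c_2\sqrt{T\log(1/\delta)}/(n\epsilon)$, then $T$ steps of DP-NSGD are $(\epsilon,\delta)$-DP.*

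This lemma is used only in Corollary 11.

## 3 Main Result

Let $f=\frac1n\sum_if_i$ with each $f_i$ continuously differentiable. Suppose $f^*=\inf f$ is finite, and put $F=f-f^*$. Since $f^*$ is deterministic,
$$W_p(f(x_t),f^*)=\|F(x_t)\|_p:=\big(\mathbb E[F(x_t)^p]\big)^{1/p}.$$
Throughout, $g$ is uniform on $\{f_1,\dots,f_n\}$, $0<\mu\le L$, $\kappa=L/\mu$ and $\tau,\rho\ge0$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants.

**Assumption 3** (Smoothness)**.** *$\nabla f$ is $L$-Lipschitz.*

**Assumption 4** (Polyak–Łojasiewicz (PL) condition)**.** *$\|\nabla f(x)\|^2\ge2\mu F(x)$ for all $x$.*

These two conditions concern only the average loss, and they allow an unbounded set of minimizers.

**Assumption 5** (Gradient variance)**.** *$\mathbb E\|\nabla g(x)-\nabla f(x)\|^2\le\tau^2+\rho^2\|\nabla f(x)\|^2$ for all $x$.*

For $\rho=0$ this is the usual bounded variance condition.

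**Assumption 6** (Smooth strongly convex samples)**.** *Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\mathbb E\|\nabla g(x^*)\|^2\le\tau^2$ at the minimizer $x^*$ of $f$.*

The last requirement only names the constant $\tau$. The assumption holds for the loss of Section 2.1 with weight decay whenever $\mathsf e_x$ is linear in $x$, as in random feature models.

We consider three settings.

- **Setting I:** Assumptions 3–5 hold with $\rho=0$, and $f$ is convex.
- **Setting II:** Assumptions 3–5 hold with $\rho<1$.
- **Setting III:** Assumption 6 holds. In formulas we then put $\rho=0$.

The hypotheses of [12] imply each setting, with $L=C_1$, $\mu=C_3$ and $\tau^2=C_2$ in their notation. Some relaxation is necessary. Their uniform bound on $\mathbb E\|\nabla g(x)\|^2$ cannot hold on all of $\mathbb R^d$ together with strong convexity, which forces gradients to grow linearly.

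Define
$$s=\eta(1+\sigma^2d),\qquad \beta=\frac{\tau^2}{r+\tau},\qquad B=\frac{\beta^2}{\mu},\qquad N(q)=q\,rs+q^2Ls^2,$$
and let $h(x)=\mathbb E\,\phi(\nabla g(x))$ be the mean update direction. All our upper bounds come from the next lemma, in which $D_\ell$ plays the role of half the squared distance to $\{H\le\ell\}$.

**Lemma 7** (Main Level-Set Lemma)**.** *Let $H:\mathbb R^d\to[0,\infty)$ have an $L$-Lipschitz gradient, and let $k,M\ge1$ and $\ell_0\ge0$. Suppose that for each $\ell>\ell_0$ there is a differentiable function $D_\ell$, jointly measurable in $(\ell,x)$, such that everywhere*

- *(D1) $D_\ell(y)\le D_\ell(x)+\langle\nabla D_\ell(x),y-x\rangle+\frac12\|y-x\|^2$;*
- *(D2) $\frac1L(\sqrt H-\sqrt\ell)_+^2\le D_\ell\le\frac ML(\sqrt H-\sqrt\ell)_+^2$;*
- *(D3) $\langle\nabla D_\ell,h\rangle\ge\dfrac{(H-\ell)_+}{2k(kr+\sqrt{2LH})}$.*

*Put $\gamma_0=\eta L\big/\big(64kM\sqrt{k^2r^2+2LH(x_0)}\big)$. Then for all $p\ge1$ and $t\ge0$,*
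$$\|H(x_t)\|_p\le2(1+\gamma_0)^{-t}H(x_0)+2\ell_0+Ck^2N(p+\log M),$$
*and moreover*
$$\limsup_{t\to\infty}\|H(x_t)\|_p\le2\ell_0+Ck^2N(p).$$

Checking (D1)–(D3) in each setting gives the main theorem.

**Theorem 8** (Main Result)**.** *Let $\eta,r,\sigma>0$ and $p\ge1$ be arbitrary. In Setting I,*
$$\limsup_{t\to\infty}W_p(f(x_t),f^*)\le C\Big(\frac{\tau^4}{\mu(r+\tau)^2}+p\,rs+p^2Ls^2\Big).\tag{2}$$
*Further, let $\gamma=(1-\rho)^2\eta\mu\big/\big(1024\sqrt{r^2+2LF(x_0)}\big)$ and $E_t=2(1+\gamma)^{-t}F(x_0)$. For every $t\ge0$,*
$$W_p(f(x_t),f^*)\le\begin{cases}E_t+C\big(B+N(p+\log\kappa)\big)&\text{in Setting I},\\[2pt] E_t+C\big((1-\rho)^{-4}B+(1-\rho)^{-2}\kappa N(p)\big)&\text{in Setting II},\\[2pt] \kappa E_t+C\big(\kappa^2B+\kappa N(p)\big)&\text{in Setting III}.\end{cases}\tag{3}$$

With the other parameters fixed, the limiting error in each setting is therefore $O(B+\eta d+\eta^2d^2)$. None of these three terms can be reduced.

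**Theorem 9** (Lower bounds)**.** *Let $\sigma^2d\ge1$, and let $\eta$, $r$ and $x_0$ be arbitrary.*

*(a) Every problem in Setting III satisfies $\limsup_tW_1(f(x_t),f^*)\ge N(1)/(48\kappa)$.*

*(b) For all $\mu,L,\tau$ there is a quadratic problem that lies in all three settings, has $\|\nabla f_i-\nabla f\|\le\tau$ everywhere, and satisfies $\limsup_tW_1(f(x_t),f^*)\ge(B+N(1))/336$.*

Since $W_1\le W_2$, Theorems 8 and 9 show that for $\sigma^2d\ge1$,
$$\boxed{\ \sup_{\text{Setting I}}\ \limsup_{t\to\infty}W_2(f(x_t),f^*)\ \asymp\ \frac{\tau^4}{\mu(r+\tau)^2}+r\,\eta\sigma^2d+L(\eta\sigma^2d)^2.\ }\tag{4}$$
By part (a), every smooth strongly convex problem has the growth $\eta d+\eta^2d^2$. By part (b), assuming higher moments of the gradient noise would not improve (4).

The next result shows what is lost outside Setting I.

**Proposition 10** (Limits of the extensions)**.**

*(a) The factor $\kappa$ in the second line of (3) is necessary. Fix $r,s,\sigma,\mu,L$ with $\kappa\ge512$, and let $\eta=s/(1+\sigma^2d)$ and $T=\lceil d^{3/2}\rceil$. There are problems in Setting II with $\tau=\rho=0$, and starting points, such that $E_T\to0$ and $\Pr[F(x_T)\ge c\kappa N(1)]\to1$ as $d\to\infty$.*

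*(b) Bound (2) fails in Setting III. If $\kappa=n^2$, $r=Ls$ and $\sigma^2d\ge1$, then some problem in that setting with $\tau=0$ has $\limsup_t\mathbb EF(x_t)\ge\sqrt\kappa\,N(1)/100$.*

*(c) For each $\rho>1$ there is a quadratic problem satisfying Assumptions 3–5 on which $\mathbb EF(x_t)\to\infty$ for all $\eta,r,\sigma$ and $x_0$.*

Finally we tune the parameters.

**Corollary 11** (Tuning)**.**

*(a) For $\sigma^2d\ge1$, the infimum of (4) over $r>0$ is $\asymp\min\{\tau^2/\mu,\ (\tau^4s^2/\mu)^{1/3}\}+Ls^2$.*

*(b) Let $n,\epsilon,\delta$ be as in Lemma 2, and suppose $\alpha:=\sqrt{d\log(1/\delta)}/(n\epsilon)\le\kappa^{-1/2}$. Given public constants $\mu,L,\tau$ and $\Delta>0$, one can choose $r,\eta,\sigma,T$ so that DP-NSGD is $(\epsilon,\delta)$-DP and, in Setting I with $F(x_0)\le\Delta$,*
$$W_2(f(x_T),f^*)\le C\log^4(e/\alpha)\Big(\frac{\tau^2\alpha}{\mu}+\kappa\Delta\alpha^2\Big).$$

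All proofs are in Appendix B.

## 4 Conclusion

The limiting error of DP-NSGD consists of a normalization bias, a term linear in $\eta\sigma^2d$, and a quadratic term that appears because the normalized gradient has norm at most one. For convex PL objectives with bounded variance, (4) identifies all three up to universal constants. We have not determined the optimal dependence on $p$, the exact dependence on $\kappa$ of the limiting error in Settings II and III, or the behavior at $\rho=1$. Our results concern the training loss and do not by themselves bound the error of generated samples.

# A Literature Review

The closest work is [12], whose algorithm and error criterion we keep. The normalization $\phi$ comes from [4, 20]. In [20], the smallest gradient norm along the run is bounded under an almost sure version of Assumption 5 and for $r>\tau$, with a residual of order $\tau^2/r$. For clipping at level $r$, [16] shows that the residual gradient norm has exact order $\min\{\tau,\tau^2/r\}$. The size of $\beta$ is thus anticipated by these papers, and our example for $B$ uses skewed noise as they do. Neither paper bounds moments of the last private iterate. The same holds for the convex guarantee of [15], which concerns the best iterate. The last-iterate rates of [17] use decaying steps and horizon-dependent clipping levels, without privacy noise. Rates of order $\alpha$ under second moment bounds are known for other private algorithms [13], so Corollary 11(b) is a statement about DP-NSGD and not a new minimax rate.

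Standard analyses of constant-step SGD under the PL condition give a noise floor proportional to $\kappa$ [9, 14]. Convex last-iterate analyses avoid $\kappa$, but for constant steps they lose a logarithm of the horizon [6, 19, 21], so they give no bound as $t\to\infty$. Bound (2) has neither loss.

Several ingredients of our proof have precedents. Comparing the iterate with points other than the minimizer is the idea behind [19, 21], and distance to a sublevel set appears in the one-dimensional analysis of [2]. Exponential and level-by-level drift bounds for Markov chains go back to [3, 10]. Lemma 15 is a case of the zero-two law [8, 18], and we include the classical argument for completeness.

# B Detailed Proofs

We write $P$ for the transition operator of $(x_t)$. We often use that a nonnegative function $H$ with an $L$-Lipschitz gradient satisfies $\|\nabla H\|^2\le2LH$.

## B.1 Proof of Lemma 7

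We first reparametrize the levels. Let
$$\Phi(v)=krv+\tfrac L2v^2\quad(v\ge0),\qquad u(x)=\Phi^{-1}(H(x)).$$
Since $\Phi'(u)=kr+Lu=\sqrt{k^2r^2+2LH}\ge\|\nabla H\|$, the function $u$ is 1-Lipschitz. The same identity gives $kr+\sqrt{2LH}\le2kr+Lu$. Also $\Phi(u)-\Phi(v)\ge\frac12(u-v)(2kr+Lu)$ for $0\le v\le u$. So (D3) implies
$$\langle\nabla D_{\Phi(v)},h\rangle\ge\frac{(u-v)_+}{4k}\qquad\text{whenever }\Phi(v)>\ell_0.\tag{5}$$

Put $\lambda=1/(24ks)$ and $a_*=\max\{\Phi^{-1}(\ell_0),1/\lambda\}$. For $a\ge a_*$ define
$$Y_a(x)=\lambda(u(x)-a)_+,\qquad V_a(x)=\int_a^\infty e^{\lambda(v-a)}D_{\Phi(v)}(x)\,dv .$$
The integrand vanishes for $v\ge u(x)$ by (D2). All expectations below are finite, because $u$ is Lipschitz and the increments of $x_t$ have Gaussian tails.

**Lemma 12.** *For $a\ge a_*$, $\displaystyle PV_a\le V_a-\frac{\eta}{16k\lambda^2}\big(e^{Y_a}-3\big)$.*

*Proof.* Let $x^+=x-\eta\xi$ with $\xi=\phi(\nabla g(x))+z$, and let $\zeta=1+\|z\|\ge\|\xi\|$. For $v>a$ and $D=D_{\Phi(v)}$ we claim
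$$D(x^+)\le D(x)-\eta\langle\nabla D(x),\xi\rangle+\tfrac12\eta^2\zeta^2\,\mathbf 1\{v<u(x)+\eta\zeta\}.$$
If the indicator is one, this follows from (D1). Otherwise $u(x)\le v$ and $u(x^+)\le v$. Then $D(x)=D(x^+)=0$, and $\nabla D(x)=0$ because $x$ minimizes $D$. This proves the claim.

Take expectations, apply (5), and integrate against $e^{\lambda(v-a)}dv$. With $Y=Y_a(x)$,
$$PV_a(x)\le V_a(x)-\frac{\eta}{4k\lambda^2}(e^Y-1-Y)+\frac{\eta^2}{2\lambda}e^Y\,\mathbb E[\zeta^2e^{\lambda\eta\zeta}].\tag{6}$$
Let $m=1+\sigma^2d$. Since $\mathbb E\|z\|^4\le3\sigma^4d^2$, we have $\|\zeta\|_4^2\le(1+3^{1/4}\sigma\sqrt d)^2\le(1+\sqrt3)m$. For $\vartheta=2\lambda\eta\le1/(12m)$, Gaussian concentration gives
$$\mathbb Ee^{\vartheta\zeta}\le\exp\big(\vartheta(1+\sigma\sqrt d)+\vartheta^2\sigma^2/2\big)\le e^{\sqrt2/12+1/288}\le e^{1/8}.$$
By Cauchy–Schwarz, $\mathbb E[\zeta^2e^{\lambda\eta\zeta}]\le(1+\sqrt3)e^{1/16}m\le3m$. The last term of (6) is therefore at most $\frac{3\eta s}{2\lambda}e^Y=\frac{\eta}{16k\lambda^2}e^Y$. To conclude, use $e^Y-1-Y\ge\frac12e^Y-\log2$ and $4\log2\le3$. □

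The constant $M$ does not appear in Lemma 12. It enters only when we compare $V_a$ with $e^{Y_a}$. Define the decreasing function
$$A(v)=\frac2L\big((\sqrt\Phi)'(v)\big)^2=1+\frac{k^2r^2}{2L\Phi(v)}.$$

**Lemma 13.** *For $a_*\le a'\le a$,*
$$A(a)\lambda^{-3}\big(e^{Y_a/2}-e^6\big)\le V_a\le MA(a)\lambda^{-3}e^{Y_a},\tag{7}$$
$$0\le V_{a'}-V_a\le2(a-a')MA(a')\lambda^{-2}e^{Y_{a'}}.\tag{8}$$

*Proof.* If $u\le a$, then $V_a=Y_a=0$ and (7) holds. Suppose $u>a$, and write $Y=Y_a$. For $a<v\le u$, (D2) and the mean value theorem give
$$\tfrac12A(u)(u-v)^2\le D_{\Phi(v)}\le\tfrac12MA(v)(u-v)^2.\tag{9}$$
Also
$$\int_a^u\tfrac12(u-v)^2e^{\lambda(v-a)}dv=\lambda^{-3}\big(e^Y-1-Y-Y^2/2\big).$$
This gives the upper bound in (7). Since $\lambda a\ge1$, we have $u/a\le1+Y$, and hence
$$A(u)\ge A(a)\frac{\Phi(a)}{\Phi(u)}\ge\frac{A(a)}{(1+Y)^2}.$$
For $Y\ge12$ we have $e^Y-1-Y-Y^2/2\ge e^Y/2\ge(1+Y)^2e^{Y/2}$, which gives the lower bound. For $Y<12$ the left side of (7) is negative.

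The map $v\mapsto V_v(x)$ is absolutely continuous, with derivative $-\lambda V_v-D_{\Phi(v)}$ almost everywhere. By (7) and (9), each of $\lambda V_v$ and $D_{\Phi(v)}$ lies between $0$ and $MA(v)\lambda^{-2}e^{Y_v}$. This upper bound decreases in $v$, so integrating over $[a',a]$ proves (8). □

We now lower the base level with time. Let $u_0=u(x_0)$ and
$$a_t=\max\{a_*,(1+\gamma_0)^{-t}u_0\},\qquad Z_t=Y_{a_t}(x_t).$$

**Lemma 14.** *For all $t$, $\mathbb EV_{a_t}(x_t)\le6MA(a_t)\lambda^{-3}$ and $\mathbb Ee^{Z_t/2}\le410M$.*

*Proof.* Write $a=a_t$ and $a'=a_{t+1}$. If $a'<a$, then $a'\le u_0$ and $a-a'\le\gamma_0a'$. Since $\Phi(a')\ge kra'$, in this case
$$a'A(a')\le a'+\frac{kr}{2L}\le\frac{kr+Lu_0}{L}=\frac{\sqrt{k^2r^2+2LH(x_0)}}{L}.$$
Thus $2(a-a')MA(a')\le\eta/(32k)$, which also holds if $a'=a$. Lemma 12 at level $a'$ and (8) now give
$$PV_{a'}\le V_a-\frac{\eta}{32k\lambda^2}\big(e^{Y_{a'}}-6\big).$$
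By (7) and (8), $e^{Y_{a'}}\ge\lambda^3V_a/(MA(a'))$. With $\vartheta=\eta\lambda/(32kMA(a'))\in(0,1)$, we obtain
$$PV_{a'}\le(1-\vartheta)V_a+\vartheta\cdot6MA(a')\lambda^{-3}.$$
Since $V_{a_0}(x_0)=0$ and $A(a_t)$ is nondecreasing in $t$, the first claim follows by induction. Then (7) gives $\mathbb Ee^{Z_t/2}\le e^6+6M\le410M$. □

To remove $M$ in the limit, we pass from time averages to single times. The chain need not have an invariant probability law, so we use the following fact.

**Lemma 15.** *In the operator norm on bounded measurable functions, $\|P^{t+1}-P^t\|\to0$.*

*Proof.* The law $P(x,\cdot)$ is a mixture of Gaussians with covariance $\eta^2\sigma^2I$ and centers within $\eta$ of $x$. Its density on the ball of radius 2 around $x$ is therefore bounded below, uniformly in $x$. Let $Q(x,\cdot)$ be uniform on the unit ball around $x$. For some $\omega\in(0,1)$ we then have $P\ge\omega Q$ and $P^2\ge\omega Q$. The first inequality also gives $P^2\ge\omega QP$.

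With $S=(I+P)/2$, it follows that $P^2=\omega QS+U$, where $U$ is a nonnegative kernel of mass $1-\omega$. Since $S$ commutes with $P$, induction gives
$$P^{2l}=Q_lS+U^l,\qquad Q_0=0,\quad Q_{l+1}=Q_lP^2+\omega U^lQ.$$
Each $Q_l$ is nonnegative with mass at most one. From $P^{2lj}=Q_lP^{2l(j-1)}S+U^lP^{2l(j-1)}$, a second induction gives $\|P^{2lj}-Q_l^jS^j\|\le j(1-\omega)^l$. Finally,
$$\|S^j(I-P)\|\le2^{-j}\sum_i\Big|\binom ji-\binom j{i-1}\Big|=2^{1-j}\binom j{\lfloor j/2\rfloor}\le\frac2{\sqrt j}.$$
So $\|P^t(I-P)\|\le2/\sqrt j+2j(1-\omega)^l$ for $t\ge2lj$. Choose $j$ large and then $l$ large. □

We can now prove Lemma 7. We have $u(x_t)\le a_t+Z_t/\lambda$ and $\Phi(y/\lambda)\le288k^2N(y)$. Also $\Phi(v+w)\le2\Phi(v)+2\Phi(w)$, and $\Phi(\vartheta v)\le\vartheta\Phi(v)$ for $\vartheta\in[0,1]$. Therefore
$$\|H(x_t)\|_p\le2(1+\gamma_0)^{-t}H(x_0)+2\ell_0+576k^2\big(N(1)+N(\|Z_t\|_{2p})\big).\tag{10}$$
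By Lemma 14, $\Pr[Z_t>y]\le410Me^{-y/2}$. Hence $\|Z_t\|_{2p}\le2\log(410M)+4p$, which proves the finite-time bound.

For all large $t$ we have $a_t=a_*$. Sum Lemma 12 over $J$ consecutive steps and use Lemma 14. For a constant $K$ independent of $t$ and $J$, this gives
$$\frac1J\sum_{j=0}^{J-1}\Pr[Z_{t+j}>y]\le\frac{e^{-y}}J\sum_{j=0}^{J-1}\mathbb Ee^{Z_{t+j}}\le\Big(3+\frac KJ\Big)e^{-y}.$$
By Lemma 15, $\Pr[Z_{t+j}>y]-\Pr[Z_t>y]\to0$ for each fixed $j$. Letting $t\to\infty$ and then $J\to\infty$, we get $\limsup_t\Pr[Z_t>y]\le3e^{-y}$. These tails are dominated by $410Me^{-y/2}$, so the reverse Fatou lemma gives $\limsup_t\mathbb EZ_t^{2p}\le3\Gamma(2p+1)$. Thus $\limsup_t\|Z_t\|_{2p}\le4p$, and (10) completes the proof. □

## B.2 Proof of Theorem 8

We begin with the mean direction $h$. Write $G=\|\nabla f(x)\|$.

**Lemma 16.** *For all $v,w\in\mathbb R^d$,*
$$\|\phi(v)-\phi(w)\|\le\frac{2\|v-w\|}{r+\|w\|}.\tag{11}$$
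*If $\mathbb E\|\nabla g(x)-\nabla f(x)\|^2\le\nu^2$ with $\nu\ge0$, then*
$$h(x)=\frac{\nabla f(x)+b}{r+G}\qquad\text{with}\qquad\|b\|\le\min\Big\{\nu,\frac{4\nu^2}{r+\nu}\Big\}.$$

*Proof.* We have the identity $(r+\|w\|)\phi(v)=v+(\|w\|-\|v\|)\phi(v)$. Subtracting $(r+\|w\|)\phi(w)=w$ and using $\|\phi\|\le1$ gives (11).

Now take $v=\nabla g(x)$ and $w=\nabla f(x)$. The identity shows that $b=\mathbb E[(G-\|v\|)\phi(v)]$, so $\|b\|\le\nu$. We can also write
$$b=\mathbb E\big[(G-\|v\|)(\phi(v)-\phi(w))\big]+(G-\mathbb E\|v\|)\phi(w).$$
The first term has norm at most $2\nu^2/r$ by (11). Since $G\le\mathbb E\|v\|\le\sqrt{G^2+\nu^2}$, the second has norm at most $G(\sqrt{G^2+\nu^2}-G)/r\le\nu^2/(2r)$. Hence $(r+\nu)\|b\|\le\frac52\nu^2+\nu^2$. □

**Setting I.** Take $H=F$, $k=1$, $M=\kappa$, $\ell_0=32B$ and
$$D_\ell(x)=\tfrac12\operatorname{dist}(x,K_\ell)^2,\qquad K_\ell=\{F\le\ell\}.$$
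Let $y$ be the projection of $x$ onto the nonempty closed convex set $K_\ell$. Then $\nabla D_\ell(x)=x-y$ is 1-Lipschitz, which gives (D1). Conditions (D2) and (D3) are trivial on $K_\ell$, so let $F(x)>\ell$. Then $F(y)=\ell$, and $x-y$ is a positive multiple of $\nabla f(y)$.

On $\{F>0\}$ we have $\sqrt{\mu/2}\le\|\nabla\sqrt F\|\le\sqrt{L/2}$. The upper estimate gives $\|x-y\|\ge\sqrt{2/L}\,(\sqrt{F(x)}-\sqrt\ell)$. By the lower estimate, the steepest descent curve from $x$ reaches $K_\ell$ after length at most $\sqrt{2/\mu}\,(\sqrt{F(x)}-\sqrt\ell)$, as in [14]. This proves (D2).

Lemma 16 gives $\|b\|\le4\beta$. By convexity, the PL condition at $y$, and $\ell>32B$,
$$\langle\nabla f(x),x-y\rangle\ge F(x)-\ell\ge\langle\nabla f(y),x-y\rangle\ge\sqrt{2\mu\ell}\,\|x-y\|\ge2\|b\|\,\|x-y\|.$$
Consequently
$$\langle x-y,h(x)\rangle\ge\frac{F(x)-\ell}{2(r+G)}\ge\frac{F(x)-\ell}{2(r+\sqrt{2LF(x)})},$$
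which is (D3). Since $\gamma_0\ge\gamma$, Lemma 7 gives (2) and the first line of (3).

For the other two settings we use an explicit $D_\ell$.

**Lemma 17.** *Let $H\ge0$ have an $L$-Lipschitz gradient. Suppose that, for some $\chi\in(0,1]$,*
$$\langle\nabla H,h\rangle\ge\frac{\chi\mu H}{r+\sqrt{2\mu H}}\quad\text{on }\{H>\ell_0\}.\tag{12}$$
*Then $D_\ell=\frac1L(\sqrt H-\sqrt\ell)_+^2$ satisfies (D1)–(D3) with $M=1$ and $k=\sqrt\kappa/\chi$.*

*Proof.* Condition (D2) is immediate. The gradient $\nabla D_\ell=\frac1L(1-\sqrt{\ell/H})_+\nabla H$ is locally Lipschitz. Let $\psi$ be the restriction of $H$ to a unit-speed line, and let $\vartheta=\sqrt{\ell/\psi}$. Almost everywhere on $\{\psi>\ell\}$, the second derivative of $D_\ell$ along the line is
$$\frac1L\Big((1-\vartheta)\psi''+\vartheta\frac{(\psi')^2}{2\psi}\Big)\le1.$$
It vanishes almost everywhere on $\{\psi\le\ell\}$. This proves (D1).

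For $H>\ell$ we have $H(1-\sqrt{\ell/H})\ge(H-\ell)/2$. So (12) gives
$$\langle\nabla D_\ell,h\rangle\ge\frac{\chi(H-\ell)}{2(\kappa r+\sqrt\kappa\sqrt{2LH})},$$
which implies (D3). □

In the situation of Lemma 17, the rate in Lemma 7 satisfies
$$\gamma_0\ge\frac{\chi^2\eta\mu}{64\sqrt{r^2+2\mu H(x_0)}}.\tag{13}$$

**Setting II.** Take $H=F$ and $\ell_0=512B/(1-\rho)^4$. If $F(x)>\ell_0$, the PL condition gives $G\ge32\beta/(1-\rho)^2$. We apply Lemma 16 in two cases.

- If $G\ge2\tau/(1-\rho)$, take $\nu=\tau+\rho G$. Then $\|b\|\le\nu\le(1+\rho)G/2$.
- Otherwise take $\nu=2\tau/(1-\rho)\ge\tau+\rho G$. Then $\|b\|\le16\beta/(1-\rho)^2\le G/2$.

In both cases, since $G^2/(r+G)$ increases in $G$,
$$\langle\nabla f,h\rangle\ge\frac{1-\rho}2\cdot\frac{G^2}{r+G}\ge\frac{(1-\rho)\mu F}{r+\sqrt{2\mu F}}.$$
This is (12) with $\chi=1-\rho$. Lemmas 7 and 17 and (13) give the second line of (3).

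**Setting III.** Here the variance may grow with $x$, so we work with the sample losses directly.

**Lemma 18.** *Under Assumption 6, let $R=\|x-x^*\|$. If $\mu R>32\sqrt\kappa\,\beta$, then*
$$\langle x-x^*,h(x)\rangle\ge\frac{\mu R^2}{8(r+\sqrt{\mu L}\,R)}.$$

*Proof.* Put $e=(x-x^*)/R$, $m=\mu R$ and $J=m/(r+\sqrt\kappa m)$. We must show $\langle e,h(x)\rangle\ge J/8$. Write
$$v_i=\nabla f_i(x),\qquad t_i=\|\nabla f_i(x^*)\|,\qquad a_i=\langle e,v_i-\nabla f_i(x^*)\rangle,$$
and let $\mathbb E$ average over $i$. Strong convexity gives $a_i\ge m$. Cocoercivity gives $\|v_i-\nabla f_i(x^*)\|^2\le LRa_i$, so $\|v_i\|\le t_i+\sqrt{\kappa ma_i}$. We will use that $a\mapsto a/(r'+\sqrt{\kappa ma})$ is increasing for each $r'>0$.

*Case 1: $m\ge4\tau$.* By Markov's inequality, at least three quarters of the indices have $t_i\le m/2$. For these,
$$\langle e,\phi(v_i)\rangle\ge\frac{a_i/2}{r+\frac32\sqrt{\kappa ma_i}}\ge\frac J3.$$
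An index contributes negatively only if $t_i>m$. In that case $|\langle e,v_i\rangle|\le t_i$, so
$$\langle e,\phi(v_i)\rangle\ge-\frac{t_i}{r+t_i}\ge-\frac{t_i^2}{m(r+m)}.$$
Thus $\langle e,h\rangle\ge J/4-\tau^2/(m(r+m))$. The subtracted term is at most $J/8$, because
$$8\tau^2(r+\sqrt\kappa m)\le\tfrac12m^2r+8\sqrt\kappa\beta(r+\tau)m\le m^2(r+m).$$

*Case 2: $m<4\tau$.* Together with $m>32\sqrt\kappa\beta$, this forces $r\ge7\sqrt\kappa\,\tau$. Let $w_i=1/(r+\|v_i\|)$, so that $w_i=1/r-w_i\|v_i\|/r$. Since $\mathbb E\nabla f_i(x^*)=0$,
$$\langle e,h\rangle\ge\mathbb E\big[w_i(a_i-t_i\|v_i\|/r)\big].$$
By Young's inequality, $t_i\|v_i\|/r\le t_i^2/r+a_i/2+\kappa mt_i^2/(2r^2)$. As $w_i\le1/r$, we get
$$\langle e,h\rangle\ge\frac12\mathbb E[w_ia_i]-\frac{\tau^2}{r^2}-\frac{\kappa m\tau^2}{2r^3}.$$
Monotonicity and Jensen's inequality give
$$\mathbb E[w_ia_i]\ge\mathbb E\frac m{r+t_i+\sqrt\kappa m}\ge\frac m{r+\tau+\sqrt\kappa m}\ge\frac m{2r}.$$
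Also $\tau^2/r^2\le2\beta/r\le m/(16r)$ and $\kappa\tau^2/r^2\le1/49$. Hence $\langle e,h\rangle\ge(\frac14-\frac1{16}-\frac1{98})\frac mr\ge J/8$. □

Take $H=\frac L2\|x-x^*\|^2$, so that $F\le H\le\kappa F$. Lemma 18 is exactly (12) with $\chi=1/4$ and $\ell_0=512\kappa^2B$. By (13), $\gamma_0\ge\gamma$. Lemmas 7 and 17 give the third line of (3), and Theorem 8 is proved. □

## B.3 Proof of Theorem 9

(a) Let $\bar x_t=\mathbb Ex_t$ and $v_t=\mathbb E\|x_t-\bar x_t\|^2$. The field $h$ is bounded by one, and by (11) it is $(2L/r)$-Lipschitz. Hence
$$\mathbb E\langle x_t-\bar x_t,h(x_t)\rangle=\mathbb E\langle x_t-\bar x_t,h(x_t)-h(\bar x_t)\rangle\le\min\{\sqrt{v_t},\,2Lv_t/r\}.$$
Expand the variance, drop the variance of the normalized gradient, and use $\eta\sigma^2d\ge s/2$. This gives
$$v_{t+1}\ge v_t-2\eta\min\{\sqrt{v_t},\,2Lv_t/r\}+\eta s/2.$$
Let $v=\limsup_tv_t$. If $\min\{\sqrt v,2Lv/r\}<s/4$, then $v$ is finite, yet $v_t$ eventually increases by a fixed amount at each step. This is impossible, so $v\ge\max\{s^2/16,\ rs/(8L)\}$. Strong convexity gives $\mathbb EF(x_t)\ge\mu v_t/2$. Therefore
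$$\limsup_t\mathbb EF(x_t)\ge\frac1\kappa\max\Big\{\frac{Ls^2}{32},\frac{rs}{16}\Big\}\ge\frac{N(1)}{48\kappa}.$$

(b) First take all $f_i=\frac L2\|x\|^2$. Part (a), applied with strong convexity constant $L$, gives the lower bound $N(1)/48$.

Next take $n=3$ and $f_i(x)=\frac\mu2\|x\|^2+b_i\tau\langle e_1,x\rangle$ with $(b_1,b_2,b_3)=(\frac12,\frac12,-1)$. Then $F=\frac\mu2\|x\|^2$, and
$$\langle e_1,h(0)\rangle=\frac\tau3\Big(\frac1{r+\tau/2}-\frac1{r+\tau}\Big)=\frac{\beta/6}{r+\tau/2}.$$
By (11), $\langle e_1,h(x)\rangle\ge(\beta/6-2\mu\|x\|)/(r+\tau/2)$ for all $x$. Suppose $\limsup_t\mathbb E\|x_t\|<\beta/(12\mu)$. Then $\mathbb E\langle e_1,x_t\rangle$ eventually decreases by a fixed amount at each step, although it is bounded. This contradiction and Jensen's inequality give $\limsup_t\mathbb EF(x_t)\ge B/288$.

Both problems lie in all three settings and have $\|\nabla f_i-\nabla f\|\le\tau$. Finally, $\max\{B/288,N(1)/48\}\ge(B+N(1))/336$. □

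## B.4 Proof of Proposition 10

(a) We build a PL function on which the noise holds the iterate in a region that is flat in one coordinate. Put
$$R=\max\Big\{\frac s{32},\sqrt{\frac{rs}{32L}}\Big\},\qquad y_0=\frac{\kappa R}{256}\ge2R.$$
Then $LR^2\asymp N(1)$ and $\min\{R,LR^2/r\}=s/32$. Take $n=1$, write $x=(y,w)\in\mathbb R\times\mathbb R^{d-1}$, and define
$$f(y,w)=2\mu y^2+\tfrac L4\|w\|^2+\omega(w)\psi(y),$$
where
$$\omega(w)=1-\Big(1-\frac{\|w\|^2}{R^2}\Big)_+^2,\qquad\psi(y)=\int_y^\infty4\mu v\min\Big\{1,\Big(2-\frac{|v-y_0|}R\Big)_+\Big\}dv.$$
We have $f\ge0=f(0)$. Using $4\mu y_0=LR/64$, one checks the following bounds, with second derivatives taken almost everywhere:
$$0\le\psi\le\tfrac{3LR^2}{64},\qquad|\psi'|\le\tfrac{LR}{32},\qquad|\psi''|\le\tfrac{3L}{64},$$
$$0\le\omega\le\min\{1,\tfrac{2\|w\|^2}{R^2}\}\le\tfrac{2\|w\|}R,\qquad\|\nabla\omega\|\le\tfrac2R,\qquad\|\nabla^2\omega\|\le\tfrac8{R^2}.$$
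The Hessian of $\omega\psi$ thus has norm at most $(24+3+4)L/64\le L/2$, so $f$ is $L$-smooth.

The vector $\nabla_wf$ is a multiple of $w$ with coefficient at least $L/2$. With $G=\|\nabla f\|$, it follows that $\|w\|\le2G/L$ and $4\mu|y|\le G+\omega|\psi'|\le9G/8$. Therefore
$$f\le2\mu y^2+\frac L2\|w\|^2\le\frac{81G^2}{512\mu}+\frac{2G^2}L\le\frac{G^2}{2\mu},$$
which is the PL condition.

On $\mathcal R=\{|y-y_0|\le R,\ \|w\|\ge R\}$ we have $\nabla f=(0,Lw/2)$ and $f\ge\mu y_0^2/2\ge c\kappa N(1)$. Start at $(y_0,w_0)$ with $\|w_0\|=2R$. Then $F(x_0)$ does not depend on $d$ and $\eta T\to\infty$, so $E_T\to0$.

Until it leaves $\mathcal R$, the iterate equals $(y_t,w_t)$, where $y_t$ is a Gaussian random walk and $w_t$ is DP-NSGD for $\frac L4\|w\|^2$. Since $\eta^2\sigma^2T\to0$, Kolmogorov's inequality shows that $\max_{t\le T}|y_t-y_0|\le R$ with probability tending to one.

It remains to control $w_t$. Let $d'=d-1$, $v=\eta^2\sigma^2$, $\vartheta=d'/(32R^2)$ and $m=w-\eta\phi(Lw/2)$. For large $d$ we have $2\vartheta v\le1$, $\eta L\le r$ and $d'v\ge\eta s/2$. For one step from $w$, a Gaussian integral gives
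$$\log\mathbb Ee^{-\vartheta\|w^+\|^2}=-\frac{d'}2\log(1+2\vartheta v)-\frac{\vartheta\|m\|^2}{1+2\vartheta v}.\tag{14}$$
If $\|w\|\le2R$, then $\|m\|\le2R$ and $\|m\|^2\ge\|w\|^2-4\eta\min\{R,LR^2/r\}\ge\|w\|^2-d'v/4$. So (14) is at most
$$-\tfrac12d'\vartheta v-\vartheta\|w\|^2+\tfrac14d'\vartheta v+8\vartheta^2vR^2=-\vartheta\|w\|^2.$$
Since $\|m\|$ increases with $\|w\|$, (14) is at most $-4\vartheta R^2$ when $\|w\|\ge2R$. Thus $e^{-\vartheta\|w_t\|^2}-te^{-4\vartheta R^2}$ is a supermartingale. Optional stopping gives
$$\Pr\Big[\min_{t\le T}\|w_t\|\le R\Big]\le(T+1)e^{-3d'/32}\to0.$$
Hence $x_T\in\mathcal R$ with probability tending to one.

(b) Take $f_1=\frac L2\|x\|^2$ and $f_i=\frac\mu2\|x\|^2$ for $2\le i\le n$. Then $\langle x,h(x)\rangle\le\|x\|/n+\|x\|^2/(n^2s)$. So $m_t=\mathbb E\|x_t\|^2$ satisfies
$$m_{t+1}\ge m_t-2\eta\Big(\frac{\sqrt{m_t}}n+\frac{m_t}{n^2s}\Big)+\frac{\eta s}2.$$
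As in Theorem 9(a), the number $q=\limsup_t\sqrt{m_t}/(ns)$ obeys $q+q^2\ge1/4$, so $q\ge1/5$. Since $F\ge\frac L{2n}\|x\|^2$, we get $\limsup_t\mathbb EF(x_t)\ge nLs^2/50=\sqrt\kappa N(1)/100$.

(c) Choose a rational $q\in(1/2,1)$ and $a>0$ with $(1+a)^2q/(1-q)\le\rho^2$. Let a fraction $q$ of the losses be $-\frac a2\|x\|^2$, and let the others be $\frac{1+qa}{2(1-q)}\|x\|^2$. Then $f=\frac12\|x\|^2$, and the gradient variance is $(1+a)^2\frac q{1-q}\|x\|^2$. So Assumptions 3–5 hold.

As $\|x\|\to\infty$, $\langle x/\|x\|,h(x)\rangle\to1-2q<0$. It is therefore at most $-b$, for some $b>0$, outside a ball of some radius $R$. For such $x$, use $\|x^+\|\ge\langle x/\|x\|,x^+\rangle$ and Hoeffding's lemma to get
$$\mathbb Ee^{-\vartheta\|x^+\|}\le e^{-\vartheta\|x\|}\exp\big(-\vartheta\eta b+\vartheta^2\eta^2(1+\sigma^2)/2\big).$$
Fix $\vartheta>0$ so small that the last factor is below one. With positive probability $\|x_1\|>2R$. From such a point, optional stopping shows that the chain ever enters the ball with probability at most $e^{-\vartheta R}<1$. The sum of $e^{-\vartheta\|x_t\|}$ before entry has finite mean, so $\|x_t\|\to\infty$ almost surely on the event of no entry. By Fatou's lemma, $\mathbb EF(x_t)\to\infty$. □

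## B.5 Proof of Corollary 11

(a) If $r\le\tau$, then $B\ge\tau^2/(4\mu)$. If $r\ge\tau$, then $B+rs\ge\tau^4/(4\mu r^2)+rs\ge c(\tau^4s^2/\mu)^{1/3}$. These two orders are attained by letting $r\to0$ and by taking $r=(\tau^4/(\mu s))^{1/3}$, respectively.

(b) Let $\Lambda=\log(e/\alpha)$, fix an integer $T>\max\{4\Lambda,\alpha^{-2},\epsilon n^2/c_1\}$, and set
$$r=\frac\tau{\sqrt\alpha}+\sqrt{2L\Delta},\qquad\eta=\frac{8192\,r\Lambda}{\mu T},\qquad\sigma=\frac{c_2\sqrt{T\log(1/\delta)}}{n\epsilon}.$$
Privacy follows from Lemma 2. We have $\gamma\ge4\Lambda/T$, so $E_T\le2e^{-2\Lambda}\Delta\le2\alpha^2\Delta$. Also $B\le\tau^2\alpha/\mu$ and $s\le Cr\Lambda\alpha^2/\mu$. Using $\kappa\alpha^2\le1$, we obtain
$$rs\le C\Lambda\Big(\frac{\tau^2\alpha}\mu+\kappa\Delta\alpha^2\Big),\qquad Ls^2\le C\Lambda\,rs,\qquad2+\log\kappa\le2\Lambda.$$
The first line of (3) with $p=2$ gives the claim. □
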